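# The Inverse Eigenvalue Problem for the Cross-Entropy Hessian of Smooth Neural Networks and the Optimality of the Wolkowicz-Styan Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharpness of a neural network (NN) at a critical point is measured by the eigenvalues of the loss Hessian. Omae et al. recently bounded the maximum eigenvalue for smooth three-layer NNs with cross-entropy loss, using the Wolkowicz-Styan inequality. That inequality holds for every symmetric matrix, whereas NN Hessians are highly structured, so one might expect the architecture to yield a better one. This study settles the question for SoftPlus and GELU by determining which eigenspectra occur. For every input dimension and width $N$ of at least two, every list of distinct real numbers with at least $N+1$ positive entries is, up to scale, exactly the Hessian eigenspectrum at a critical point for some finite training set. Conversely, $N+1$ eigenvalues are always nonnegative. Hence the Wolkowicz-Styan bound is the best continuous homogeneous bound based on its two traces, even at strict local minima. Its worst-case overestimate at such minima is determined exactly and is about $(1+\sqrt D)/2$ for $D$ parameters. Saturating activations behave differently. Sigmoid forces a condition number above $2\sqrt{N+1}+3$, and this constant is sharp. For Tanh, the answer depends on the input dimension. We also prove that well-conditioned minima of wide networks require superpolynomially many samples.

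## I. Introduction

The maximum eigenvalue $\lambda_1$ of the loss Hessian is a standard measure of sharpness, but it is rarely available in closed form. For three-layer NNs with smooth activations, Omae et al. [1] computed the traces of the cross-entropy Hessian and of its square. Inserting them into the Wolkowicz-Styan inequality [2] gave an explicit bound $\lambda_1\le\lambda_{\sup}$, which was close to $\lambda_1$ in their experiments. It was later used as a regularizer [3].

The two traces are exact. All the slack therefore lies in the last step, which treats the Hessian as an arbitrary symmetric matrix. This looks wasteful, because the Hessian is built from Kronecker products, the gradient vanishes at a critical point, and measured spectra show a large bulk near zero with few outliers [4], [5]. How much can be gained depends on an inverse eigenvalue problem: *for a fixed architecture, which spectra occur at critical points as the training set varies?*

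We solve this problem, up to scale and closure, for SoftPlus and GELU. The only constraint is the one imposed by convexity in the output layer. In particular, a strict local minimum can have any simple positive spectrum, including one that is almost constant. Every continuous homogeneous eigenvalue inequality that holds at all such minima therefore holds for all positive semi-definite matrices.

We then identify where structure does help. Sigmoid networks, and Tanh networks that are wide relative to their input, obey additional spectral inequalities. For every activation considered, a further inequality appears when the number of samples is limited.

## II. Related works

Previous analyses mostly address the forward problem, in which the data are given. Singh et al. [6] obtained rank formulas for linear networks. Arjevani and Field [7] and Arjevani [8] derived eigenvalue clusters from symmetry, and Kühn and Rosenow [9] explained near-zero eigenvalues by approximate symmetries. Singh et al. [10] studied how the spectrum depends on the data, and Zhao et al. [11] bounded the condition number of the Gauss-Newton matrix. LeCun et al. [12] showed that features with nonzero mean create a large eigenvalue. Our Sigmoid theorem is a sharp, distribution-free form of that effect.

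The closest construction is that of Ding et al. [13], who produce sub-optimal local minima of the squared loss. They choose real-valued targets whose residuals annihilate the first derivatives of the network but not the second. We borrow this use of residuals. Here, however, every eigenvalue must be controlled, and binary labels couple each residual to an unwanted Gauss-Newton term.

Outside machine learning, Colin de Verdière [14] prescribed finitely many Laplacian eigenvalues by perturbing a degenerate limit, and our argument has the same outline. Anari et al. [15] determined how well a few power sums approximate the largest of a list of nonnegative numbers. We also use the averaging theorem of Seymour and Zaslavsky [16] and Forster's bound on sign patterns [17]. To our knowledge, the set of attainable Hessian spectra has not previously been determined for a nonlinear architecture.

## III. Model and Loss Function

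### A. 3-Layer Neural Network

We use the model of [1], with input dimension $M$ and width $N$. **Throughout, $M,N\ge2$.** Writing $h(x)=(1,x^\top)^\top$, the network is

$$
y_n=w_n^\top h(x),\quad r_n=f(y_n),\quad z=c+\sum_{n=1}^N v_nr_n,\quad p=s(z),
$$

where $s(z)=1/(1+e^{-z})$. The activation $f$ is Sigmoid, Tanh, SoftPlus or GELU (Appendix A). The parameter $\theta\in\mathbb R^D$, with $D=MN+2N+1$, consists of the *hidden blocks* $w_1,\dots,w_N\in\mathbb R^{M+1}$ and the *output block* $v=(c,v_1,\dots,v_N)$.

Let $g(x)=\partial z/\partial\theta$. Its $w_n$ block is $v_nf'(y_n)h(x)$, and its output block is $h(r)$. Let $Z(x)$ be the Hessian of $z$ with respect to $\theta$. Up to transposition, its only nonzero blocks are

$$
Z(w_n,w_n)=v_nf''(y_n)h(x)h(x)^\top,\qquad Z(w_n,v_n)=f'(y_n)h(x). \tag{1}
$$

Neither $g$ nor $Z$ depends on $c$. We write $E_k$ for the identity matrix, $J_k$ for the all-ones matrix, and $e_d$ for coordinate vectors.

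### B. Cross-Entropy Loss

A training set is a finite list $(x_i,q_i)_{i=1}^I$ with $q_i\in\{0,1\}$. Its loss is $L=-\sum_i[q_i\log p_i+(1-q_i)\log(1-p_i)]$. With $\delta_i=p_i-q_i$,

$$
\frac{\partial L}{\partial\theta}=\sum_i\delta_i\,g(x_i),\qquad 
H_L=\sum_i\big[s'(z_i)\,g(x_i)g(x_i)^\top+\delta_iZ(x_i)\big]. \tag{2}
$$

The first part of $H_L$ is the Gauss-Newton term. A *nondegenerate minimum* is a critical point with $H_L\succ0$.

Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $H_L$. The bound used in [1] is

$$
\lambda_1\le\lambda_{\sup}=\mu+\sqrt{D-1}\,\sigma,\qquad 
\mu=\frac{\operatorname{tr}H_L}{D},\quad \sigma^2=\frac{\operatorname{tr}H_L^2}{D}-\mu^2. \tag{3}
$$

## IV. The Main Theorem

### A. Realizable Eigenspectra

Call an ordered list $\lambda\in\mathbb R^D$ *realizable* if some training set has a critical point with Hessian spectrum exactly $T\lambda$ for some $T>0$. Ignoring scale is natural, since repeating the training set multiplies $H_L$ by an integer.

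**Theorem 1.** *Let $f$ be SoftPlus or GELU. Every list*

$$
\lambda_1>\lambda_2>\dots>\lambda_D\quad\text{with}\quad\lambda_{N+1}>0
$$

*is realizable, with all inputs in $[0,1]^M$. The closure of the set of realizable lists is*

$$
\{\lambda_1\ge\dots\ge\lambda_D:\ \lambda_{N+1}\ge0\}.
$$

*Proof.* See Appendix B-C.

The theorem covers saddle points as well as minima, under the input normalization considered in [1]. Distinctness cannot simply be dropped. For SoftPlus, the $(c,v_n)$ entry of $H_L$ is positive, so $H_L$ is never a multiple of $E_D$.

### B. Consequences for the Upper Bound on the Maximum Eigenvalue

**Theorem 2.** *Let $f$ be SoftPlus or GELU. Let $\Psi$ be a continuous function of nonnegative ordered lists, positively homogeneous of degree one. Suppose that $\lambda_1\le\Psi(\lambda)$ at every nondegenerate minimum of every training set. Then $\lambda_1\le\Psi(\lambda)$ for every nonnegative list. In particular:*

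*(a) If $\Psi$ depends only on $\operatorname{tr}H_L$ and $\operatorname{tr}H_L^2$, then $\Psi\ge\lambda_{\sup}$ everywhere.*

*(b) If $\Psi$ depends only on $\operatorname{tr}H_L,\dots,\operatorname{tr}H_L^k$ with $k\le\log D$, then $\Psi/\lambda_1\ge D^{\Omega(1/k)}$ at some nondegenerate minimum.*

*Proof.* See Appendix B-C.

Although optimal in this class, the bound (3) can be far from $\lambda_1$.

**Theorem 3.** *For each of the four activations, the supremum of $\lambda_{\sup}/\lambda_1$ over all training sets and nondegenerate minima equals*

$$
\Theta_D=\max_{k\in\{1,\dots,D\}}\frac{k+\sqrt{(D-1)k(D-k)}}{D}=\frac{1+\sqrt D}{2}-o(1).
$$

*Proof.* See Appendix B-E.

For $M=N$, we have $\Theta_D=(N+2)/2$ exactly. For the experimental architecture of [1], where $M=2$ and $N=3$, we have $\Theta_{13}=2.30\ldots$

### C. Saturating Activations

Sigmoid and Tanh networks represent the same functions, but their realizable spectra differ.

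**Theorem 4.** *For Sigmoid, every training set and every $\theta$ satisfy*

$$
\lambda_1>\big(2\sqrt{N+1}+3\big)\lambda_D .
$$

*If $M\ge N$, the infimum of $\lambda_1/\lambda_D$ over all training sets and nondegenerate minima equals $2\sqrt{N+1}+3$.*

*Proof.* See Appendix B-F.

**Theorem 5.** *Let $f$ be Tanh.*

*(a) If $M\ge7(N+1)^{\log_43}$, every list of $D$ distinct positive numbers is realizable. Hence Theorem 2 also holds in this case.*

*(b) If $M+1<\sqrt{N+1}$, there is $\varepsilon=\varepsilon(M,N)>0$ such that $\lambda_1\ge(1+\varepsilon)\lambda_D$ for every training set and every $\theta$.*

*Proof.* See Appendix B-G.

### D. Number of Training Samples

Our constructions use very large training sets. The next result shows that polynomial size is impossible.

**Theorem 6.** *For each of the four activations, a nondegenerate minimum with condition number $\kappa=\lambda_1/\lambda_D$ requires*

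$$
I\ge\tfrac12\exp\!\Big(\tfrac1{12}\,(N/\kappa^3)^{1/4}\Big).
$$

*Proof.* See Appendix B-H.

## V. Key Ingredients for the Main Theorem

### A. Weighted Training Sets

We first allow nonnegative real weights on the samples. Fix the input domain $\mathcal X$, either $[0,1]^M$ or $\mathbb R^M$. Let $\mathcal C(\theta)$ be the set of Hessians at $\theta$ of finite weighted training sets in $\mathcal X$ for which $\theta$ is critical. This is a convex cone. We use two building blocks, both read off from Eq. (2).

A *calibrated pair* at $x$ gives weight $1/p$ to label 0 and weight $1/(1-p)$ to label 1. Its gradient is zero and its Hessian is

$$
g(x)g(x)^\top\in\mathcal C(\theta). \tag{4}
$$

A *charge* $\rho$ at $x$ is label 0 with weight $\rho/p$ if $\rho>0$, and label 1 with weight $|\rho|/(1-p)$ if $\rho<0$. Its gradient is $\rho g$ and its Hessian is

$$
\rho Z+|\rho|\,s(-\operatorname{sgn}(\rho)z)\,gg^\top. \tag{5}
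$$

If $\rho z>0$, the sample is misclassified and the coefficient of $gg^\top$ is at most $|\rho|e^{-|z|}$.

Call a set $\mathcal K$ of symmetric matrices *attainable* if, for each finite subset and each $\varepsilon>0$, there is a single $\theta$ such that all members of the subset lie within $\varepsilon$ of $\mathcal C(\theta)$. The closed convex cone generated by an attainable set is again attainable. The following proposition removes both the weights and the approximation.

**Proposition 1.** *Let $\mathcal K$ be attainable.*

*(a) Each member of $\mathcal K$ is a limit of positive multiples of Hessians at critical points of unweighted training sets in $\mathcal X$.*

*(b) Let $\lambda$ have distinct entries. Suppose that a continuous map $\Gamma$ from a neighborhood of $\lambda$ to $\mathcal K$ satisfies $\operatorname{spec}\Gamma(\lambda')=\lambda'$. Then $\lambda$ is realizable with inputs in $\mathcal X$.*

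*Proof.* See Appendix B-A.

### B. Hessians for SoftPlus and GELU

**Proposition 2.** *Let $f$ be SoftPlus or GELU and $\mathcal X=[0,1]^M$. The set of matrices $R_1\oplus\dots\oplus R_N\oplus B$ is attainable, where the hidden blocks $R_n$ are arbitrary symmetric matrices and the output block $B$ is nonnegative diagonal.*

*Proof.* See Appendix B-B.

To create $R_n$, we place a tight cluster of misclassified samples where the decision boundary crosses the bend of neuron $n$. By Eq. (5), its Gauss-Newton term is negligible. Six further samples cancel its gradient.

### C. Hessians for Sigmoid and Tanh

Let $a_1,\dots,a_N\in\mathbb R^M$ be distinct unit vectors. When all $a_n^\top\xi\ne0$, put $r^\infty(\xi)=\lim_{\tau\to\infty}(f(\tau a_n^\top\xi))_{n}$.

**Proposition 3.** *Let $f$ be Sigmoid or Tanh and $\mathcal X=\mathbb R^M$. The matrices $uu^\top$ form an attainable set as $u$ ranges over the following vectors:*

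1. *The coordinate vectors of the hidden blocks.*
2. *The vectors with output block $h(r^\infty(\xi))$ and zeros elsewhere.*
3. *The vectors with output block $h(r^\infty(\xi))$, $w_1$ block $(0,\zeta)$, and zeros elsewhere. Here $\zeta$ is orthogonal to all $a_n$, and $|a_1^\top\xi|<|a_n^\top\xi|$ for all $n>1$.*

*Proof.* See Appendix B-D.

## VI. Discussion

The residual term in Eq. (2) is essential to Theorem 1. Let $u$ have $w_n$ block $w_n$, $v_n$ entry $-v_n$, and zeros elsewhere. This is the rescaling direction of a ReLU neuron. For SoftPlus and GELU,

$$
|u^\top g|=|v_n|\,|f(y_n)-y_nf'(y_n)|\le\|u\|\log2 .
$$

Since $e_c^\top g=1$, the Gauss-Newton term always has condition number at least $(\log2)^{-2}>2$. The approximate rescaling symmetry thus restricts the Gauss-Newton spectrum, but this restriction does not pass to the Hessian, even at a minimum.

Our results concern all training sets, so they are consistent with the tightness observed in [1]. They show that this tightness cannot follow from the architecture and local minimality alone. An explanation, or a better homogeneous bound in the setting of Theorem 2, must use more information. Theorem 6 shows that even the sample size carries some: if $I$ is polynomial in $N$, then $\kappa\ge N^{1/3-o(1)}$.

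## VII. Conclusion

We determined the Hessian spectra of SoftPlus and GELU networks at critical points, up to scale and closure. As a consequence, the Wolkowicz-Styan step in [1] cannot be improved for these networks, and its worst-case loss equals that for arbitrary positive semi-definite matrices. We have not treated $M=1$ or $N=1$, the Tanh range between the two parts of Theorem 5, or the optimal exponent in Theorem 6.

## Appendix A. Activation Functions

Sigmoid is $f=s$ and Tanh is $f=\tanh$. For these, $f'(y)$ lies between constant multiples of $e^{-|y|}$ and of $e^{-2|y|}$, respectively.

SoftPlus is $f(y)=\log(1+e^y)$. GELU is $f(y)=yG(y)$, where $G$ is the standard Gaussian distribution function, with density $\varphi$. For both,

$$
f(y)-\max(y,0),\qquad f'(y)-\mathbf 1_{y>0},\qquad f''(y)\qquad\text{are all }O(e^{-|y|}). \tag{6}
$$

The function $\chi(y)=f(y)-yf'(y)$ is the binary entropy of $s(y)$ for SoftPlus, and $-y^2\varphi(y)$ for GELU. Hence $|\chi|\le\log2$ and $\chi(1)\neq0$. All four activations satisfy $f'^2\le1.3$ and $|f''|\le0.8$ [1, Appendix A].

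**Lemma 1.** *Let $f$ be SoftPlus or GELU. For $u\in\mathbb R^M$, let*

$$
\Phi(u)=\Big(1,u_1,u_3,\dots,u_M,\ f(u_1);\ \ f'(u_1)h(u);\ \ f''(u_1)h(u)h(u)^\top\Big),
$$

*where the symmetric matrix is listed by its upper triangle. The components of $\Phi$ are linearly independent on the surface $u_2=-f(u_1)$.*

*Proof.* Put $y=u_1$, and split a linear relation according to the monomials in $u_3,\dots,u_M$. It suffices to show that

$$
A(y,f(y))+f'(y)B(y,f(y))+f''(y)C(y,f(y))\equiv0
$$

forces $A=B=C=0$, where $A,B,C$ are polynomials in two variables and $\deg B\le1$.

For SoftPlus, put $X=e^y$. Then $y=\log X$, $f=\log(1+X)$, $f'=X/(1+X)$ and $f''=X/(1+X)^2$. Analytic continuation around $X=0$ and $X=-1$ adds independent integer multiples of $2\pi i$ to $y$ and $f$, and leaves $f'$ and $f''$ unchanged. For each fixed $X>0$, the polynomial $A+f'B+f''C$ therefore vanishes on a product of two infinite sets, so it is zero. The functions $1,f',f''$ of $X$ are linearly independent, so $A=B=C=0$.

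For GELU, $f'=f/y+y\varphi$ and $f''=(2-y^2)\varphi$. The function $\varphi$ is transcendental over $\mathbb C(y)$, and $G$ is not elementary by Liouville's theorem [18]. Hence $y,\varphi,f$ are algebraically independent. In indeterminates $Y,F$, the relation gives

$$
YA+FB=0,\qquad YB+(2-Y^2)C=0 .
$$

Thus $2-Y^2$ divides $B$. So $B=0$, and then $A=C=0$. ∎

## Appendix B. Proofs

### A. Proof of Proposition 1

We use the following case of the main theorem of [16].

> Let $\nu$ be a finite positive measure of full support on a compact cube $Q$, and let $F:Q\to\mathbb R^k$ be continuous. For every sufficiently large integer $n$, there are $n$ points of $Q$ over which the average of $F$ equals $\nu(Q)^{-1}\int F\,d\nu$.

**Removing the weights.** Let $Y\subset\mathcal X$ be finite, and let $H\in\mathcal C(\theta)$ come from a weighted set with inputs in $Y$. Take a cube $Q$ with $Y\subset Q\subset\mathcal X$. Let $m$ be Lebesgue measure on $Q$ plus counting measure on $Y$, and put $H_0=\int gg^\top dm$. We claim that, for every $\eta>0$, a positive multiple of $H+\eta H_0$ is the Hessian at a critical point of an unweighted training set. Part (a) follows from this claim by taking $\eta$ small.

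Add calibrated pairs distributed according to $\eta m$, and let $\nu_0,\nu_1$ be the resulting measures of the two classes. Put

$$
\rho=p\nu_0-(1-p)\nu_1,\qquad\gamma=p(1-p)(\nu_0+\nu_1).
$$

The gradient is $\int g\,d\rho=0$, and the Hessian is $\int gg^\top d\gamma+\int Z\,d\rho=H+\eta H_0$. The $c$ component of the gradient gives $\rho(Q)=0$.

Now replace $c$ by $c+\tau$, and replace the class measures by

$$
\nu_0^\tau=(1+e^{-z-\tau})\gamma+\rho,\qquad \nu_1^\tau=(1+e^{z+\tau})\gamma-\rho,
$$

where $z$ is the original logit. Substitution shows that $\nu_q^0=\nu_q$ and that $\rho$ and $\gamma$ are unchanged. Hence the gradient and Hessian are unchanged. The measure $\rho$ is supported on $Y$, where both $\nu_q$ have positive atoms. So for small $|\tau|$, both $\nu_q^\tau$ are positive and have full support.

The ratio $\nu_1^\tau(Q)/\nu_0^\tau(Q)$ is continuous and strictly increasing in $\tau$. Choose a small $\tau$ that makes it rational. Then choose $T$ such that both $T\nu_q^\tau(Q)$ are sufficiently large integers. Apply the averaging theorem to each class with this number of points, taking for $F$ the gradient and Hessian of the single-sample loss at the shifted parameter. The resulting training set has gradient zero and Hessian $T(H+\eta H_0)$. This proves the claim.

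**Making the spectrum exact.** Let $U=\{\lambda':\|\lambda'-\lambda\|_\infty\le3\varepsilon\}$ lie in the domain of $\Gamma$. By uniform continuity, there are a finite continuous partition of unity $(\phi_j)$ on $U$ and points $\lambda^{(j)}\in U$ such that $\sum_j\phi_j\Gamma(\lambda^{(j)})$ is uniformly within $\varepsilon$ of $\Gamma$ in operator norm.

Choose $\theta$ and $H_j\in\mathcal C(\theta)$ within $\varepsilon$ of $\Gamma(\lambda^{(j)})$. Let $Y$ contain all the inputs used, and take $\eta>0$ with $\eta\|H_0\|\le\varepsilon$. Then $\widetilde\Gamma=\sum_j\phi_jH_j+\eta H_0$ is within $3\varepsilon$ of $\Gamma$. By Weyl's inequality, the continuous map

$$
\lambda'\longmapsto\lambda+\lambda'-\operatorname{spec}\widetilde\Gamma(\lambda')
$$

sends $U$ into $U$. Brouwer's theorem gives a fixed point $\lambda'$, at which $\operatorname{spec}\widetilde\Gamma(\lambda')=\lambda$. The claim, applied to $\widetilde\Gamma(\lambda')$, proves (b). ∎

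### B. Proof of Proposition 2

**Step 1: The parameters.** We choose affine functions $\ell_1,\dots,\ell_N$ with the following property. For each $n$, there are an index $n'\ne n$ and affine coordinates $\xi=(\ell_n,\ell_{n'},\xi_3,\dots,\xi_M)$ on $\mathbb R^M$ such that the *chart* $\{\|\xi\|_\infty\le10\}$ lies in $[0,1]^M$, and all other $\ell_k$ are at most $-1$ on it.

To obtain them, start from $\ell_k=K(2kx_1-k^2-x_2)$ and $\xi_j=Kx_j$ for $j\ge3$. At the point $(n+\frac12,\,n(n+1),0,\dots,0)$,

$$
\ell_k=-K(k-n)(k-n-1).
$$

This is zero for $k=n,n+1$ and at most $-2K$ otherwise. Take $n'=n+1$ for $n<N$, and $n'=N-1$ for $n=N$. The charts have diameter $O(1/K)$, so the sign condition holds for a large fixed $K$. An affine change of the input variable then moves all charts into the unit cube.

Define $\theta_t$ by

$$
y_n=t^4\ell_n(x),\qquad v_n=t^3,\qquad c=-8t^7,
$$

and let $t\to\infty$. A quantity is *negligible* if it is $O(t^{-k})$ for every $k$. On the unit cube, $g$ and $Z$ are polynomially bounded in $t$. By Eq. (6), neurons other than $n$ and $n'$ contribute negligibly on the chart of $n$.

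We show that each generator of the required cone is a limit of members of $\mathcal C(\theta_t)$. Points of a chart are written $(\xi_1,\xi_2)$ when their other coordinates are zero.

**Step 2: The output block.** At $(-1,-1)$, we have $g\to e_c$. At $(1,-1)$ in the chart of $n$, we have $t^{-4}g\to e_{v_n}$. Eq. (4) therefore yields every nonnegative diagonal output block in the limit.

**Step 3: Negligible gradients can be cancelled.** The vector

$$
\hat g=\big(1,\ (f'(y_n)h(x),\ \chi(y_n))_{n=1}^N\big)\in\mathbb R^D
$$

is the image of $g$ under an invertible linear map that does not depend on $x$ and is polynomially bounded in $t$. Evaluate it at the following $D$ points:

- the point $(-1,-1)$ of one chart;
- for each $n$, $M+1$ fixed affinely independent points of its chart with $\xi_1>0>\xi_2$;
- for each $n$, the point $(t^{-4},-1)$ of its chart.

The values converge by Eq. (6). The first limit is $(1,0,\dots,0)$. Modulo this vector, the second group spans the components $f'(y_n)h(x)$. The third group supplies the remaining components, because $\chi(1)\neq0$. So the limits form a basis, and the matrix of values of $g$ at these points has a polynomially bounded inverse.

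Any negligible gradient can thus be cancelled exactly by negligible charges. By Eq. (5), this changes the Hessian negligibly.

It remains to fix $n$ and a symmetric matrix $R$, and to construct charges whose gradient is negligible and whose Hessian tends to $R$ in the $(w_n,w_n)$ block and to zero elsewhere.

**Step 4: The cluster.** In the chart of $n$, write $\xi=8e_2+t^{-4}u$. For bounded $u$, we have $y_n=u_1$ and $y_{n'}=8t^4+u_2$. Up to a negligible error,

$$
z=t^3\big(f(u_1)+u_2\big). \tag{7}
$$

Moreover, $h(x)=P\Delta h(u)$, where $P$ is a fixed invertible matrix and $\Delta=\operatorname{diag}(1,t^{-4},\dots,t^{-4})$. The matrix

$$
S_t=t^{-8}\Delta^{-1}P^{-1}RP^{-\top}\Delta^{-1}
$$

is bounded in $t$.

By Lemma 1, there are points $u^{(j)}$ on the surface $u_2=-f(u_1)$ such that the vectors $\Phi(u^{(j)})$ form a basis. Put $u^{(j)}_\pm=u^{(j)}\pm t^{-2}e_2$. For a constant $C>0$ and large $t$, define $\alpha_j$ by

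$$
\sum_j\alpha_j\Phi(u_+^{(j)})-C\sum_j\Phi(u_-^{(j)})=(0;\,0;\,S_t). \tag{8}
$$

Then $\alpha_j=C+O(1)+O(Ct^{-2})$, with implied constants independent of $C$. Fix $C$ large enough that the $\alpha_j$ are positive for all large $t$. They are also bounded.

Place the charge $t^5\alpha_j$ at $u_+^{(j)}$ and the charge $-t^5C$ at $u_-^{(j)}$. By Eq. (7), the logits there are $t$ and $-t$, up to negligible errors. All these samples are misclassified, so their Gauss-Newton terms are negligible. By Eqs. (1) and (8), the $(w_n,w_n)$ block of $\sum\rho Z$ is

$$
t^3\cdot t^5\,P\Delta S_t\Delta P^\top=R .
$$

Eq. (8) also shows that the gradient of the cluster vanishes in $c$, $w_n$ and $v_n$. It further gives $\sum\rho=0$, $\sum\rho\,\xi_j=0$ for $j\neq2$, and

$$
\sum\rho\,\xi_2=t^{-4}\sum\rho\,\big(u_2+f(u_1)\big)=t^{-1}\sum_j(\alpha_j+C)=:\omega . \tag{9}
$$

Here $0<\omega=O(1/t)$.

**Step 5: Cancelling the remaining moment.** Add the following six charges in the same chart.

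| $(\xi_1,\xi_2)$ | $(5,4)$ | $(9,-6)$ | $(7,-1)$ | $(-7,9)$ | $(-1,7)$ | $(-1,-1)$ |
|---|---|---|---|---|---|---|
| $\rho/\omega$ | $1$ | $1$ | $-2$ | $1$ | $-2$ | $1$ |
| $\lim z/t^7$ | $1$ | $1$ | $-1$ | $1$ | $-1$ | $-8$ |

The first five are misclassified and have negligible Gauss-Newton terms. At the sixth, $g\to e_c$, so its Gauss-Newton term is $O(\omega)$ and tends to zero. These six charges satisfy

$$
\sum\rho=0,\qquad\sum_{\xi_1>0}\rho\,(1,\xi_1,\xi_2)=(0,0,0),\qquad\sum_{\xi_2>0}\rho\,(1,\xi_1,\xi_2)=(0,0,-\omega).
$$

Up to negligible errors, neuron $n$ acts as a ReLU at these six points, and neuron $n'$ acts as a ReLU at these points and on the cluster. For a ReLU neuron, the gradient in its incoming and outgoing weights is a linear function of $\sum\rho\,h(\xi)$, summed over the points where it is active.

The second identity therefore makes the gradient in $(w_n,v_n)$ negligible. The third identity cancels Eq. (9) and does the same for $(w_{n'},v_{n'})$. The first identity handles $c$. So the total gradient is negligible.

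By Eq. (1), each $(w_k,v_k)$ block of $\sum\rho Z$ is $t^{-3}$ times the $w_k$ block of the gradient, and is therefore negligible. Every factor $f''(y_k)$ is negligible, except for $k=n$ on the cluster. The Hessian thus has the required limit, and Step 3 makes the gradient exactly zero. ∎

### C. Proofs of Theorems 1 and 2

For $\lambda'$ near $\lambda$, let $\Gamma(\lambda')$ be the diagonal matrix with $\lambda_1',\dots,\lambda_{N+1}'$ in the output block and the remaining entries in the hidden blocks. Propositions 2 and 1(b) show that $\lambda$ is realizable.

Conversely, the output block of $H_L$ is

$$
B=\sum_is'(z_i)\,h(r_i)h(r_i)^\top\succeq0, \tag{10}
$$

where $r_i$ is the hidden vector of sample $i$. It has order $N+1$, so Cauchy interlacing gives $\lambda_{N+1}\ge0$. Every ordered list with $\lambda_{N+1}\ge0$ is a limit of lists of the first kind. This proves Theorem 1.

The first assertion of Theorem 2 follows from Theorem 1 by homogeneity and continuity.

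For (a), take a nonnegative list with mean $\mu$ and variance $\sigma^2$. Since $\sum\lambda_d^2\le(\sum\lambda_d)^2$, the number $\beta=\mu-\sigma/\sqrt{D-1}$ is nonnegative. The list $(\lambda_{\sup},\beta,\dots,\beta)$ has the same mean and variance. Hence $\Psi\ge\lambda_{\sup}$.

For (b), Theorem 3.2 of [15] and Newton's identities give two nonnegative lists of length $D$ whose first $k$ power sums agree and whose maxima differ by a factor $D^{\Omega(1/k)}$. So $\Psi$ overestimates the smaller maximum by that factor. Now approximate that list by realizable positive lists. ∎

### D. Proof of Proposition 3

Take $y_n=t(a_n^\top x-b)$, $v_n=V$ and $c=0$, where $t,V>0$ and $b>1$.

For types 2 and 3, fix any such parameter, and set $\zeta=0$ for type 2. Let

$$
x=\tau\xi+\frac{\zeta}{Vf'\big(t(\tau a_1^\top\xi-b)\big)},\qquad\tau\to\infty .
$$

The second summand does not affect any $y_n$. We have $\tau f'(y_n)\to0$ for all $n$. For type 3, we also have $f'(y_n)/f'(y_1)\to0$ for $n>1$. Hence $g(x)\to u$, and Eq. (4) places $uu^\top$ in the closure of $\mathcal C(\theta)$.

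For type 1, choose unit vectors $o_1,\dots,o_M$ close to the coordinate vectors of $\mathbb R^M$ such that, for each $m$, the numbers $a_k^\top o_m$ are distinct and nonzero. Put

$$
x_{n0}=a_n/b,\qquad x_{nm}=b\,o_m/(a_n^\top o_m)\quad(1\le m\le M).
$$

For large $b$, the direction of $h(x_{nm})$ is close to $\pm e_m$ for $0\le m\le M$. At $x_{nm}$, the quantity $|a_k^\top x-b|$ is uniquely minimized by $k=n$. So for large $t$, the value $f'(y_n)$ dominates all other $f'(y_k)$ there. For large $V$, the hidden blocks of $g$ dominate its output block.

Choosing $o_m$, $b$, $t$ and $V$ in this order therefore makes every $g(x_{nm})/\|g(x_{nm})\|$ arbitrarily close, up to sign, to the $m$-th coordinate vector of $w_n$. Eq. (4) completes the proof. ∎

### E. Proof of Theorem 3

Normalize $\lambda_1=1$. The function $\mu+\sqrt{D-1}\,\sigma$ is convex on $[0,1]^D$, so its maximum is attained at a vertex and equals $\Theta_D$.

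The expression defining $\Theta_D$ is concave in real $k$. Its maximum is $(1+\sqrt D)/2$, attained at $k=(D+\sqrt D)/2$, and rounding $k$ changes the value by $o(1)$. Since $D\ge4N+1\ge9$,

$$
D-\sqrt D\ge2D/3\ge2N+2 .
$$

So an optimal integer $k$ is at most $D-N-1$, which is the number of hidden coordinates.

Apply Proposition 3 with pairwise non-parallel $a_n$. Crossing the hyperplane $a_n^\top\xi=0$ at a generic point changes only the $n$-th entry of $r^\infty(\xi)$. Hence the vectors $h(r^\infty(\xi))$ span $\mathbb R^{N+1}$, and the attainable cone contains a positive definite matrix. It also contains the projection onto any $k$ hidden coordinates. This projection is thus a limit of positive definite members of the cone, and Proposition 1(a) applies. ∎

### F. Proof of Theorem 4

Put $\nu=\sqrt{N+1}$ and

$$
S=\begin{bmatrix}0&\frac12\mathbf 1^\top\\ \frac12\mathbf 1&-E_N\end{bmatrix}.
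$$

Then $h(r)^\top Sh(r)=\sum_nr_n(1-r_n)>0$, so $\operatorname{tr}(SB)>0$ by Eq. (10). The matrix $S$ has trace $-N$ and exactly one positive eigenvalue, $\beta=(\nu-1)/2$. Since $\lambda_DE_{N+1}\preceq B\preceq\lambda_1E_{N+1}$,

$$
0<\operatorname{tr}(SB)\le\beta\lambda_1-(N+\beta)\lambda_D .
$$

The inequality follows from $1+N/\beta=2\nu+3$.

If $M\ge N$, take $a_n=e_n$ in Proposition 3. Then $r^\infty(\xi)$ ranges over all of $\{0,1\}^N$. Let $r$ have independent Bernoulli entries with mean $\alpha=1/(\nu+1)$. The attainable cone contains the output block

$$
h(0)h(0)^\top+\frac{\mathbb E\,h(r)h(r)^\top}{\alpha(1-\alpha)}
=E_{N+1}+\frac{h(\alpha\mathbf 1)h(\alpha\mathbf 1)^\top}{\alpha(1-\alpha)} .
$$

Its eigenvalues are $1$ and $1+(1+N\alpha^2)/(\alpha(1-\alpha))=2\nu+3$. Add the identity on the hidden blocks and apply Proposition 1(a). ∎

### G. Proof of Theorem 5

**Part (a), Step 1: Sign patterns.** Using the base-4 digits of $N+1$, split the output coordinates $0,\dots,N$ into groups $j=1,\dots,m$ of sizes $n_j=4^{k_j}$, with each size used at most three times. Put $d=\sum_j3^{k_j}$ and $K=\lfloor\log_4(N+1)\rfloor$. Then

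$$
d+m+1\le\tfrac32(3^{K+1}-1)+3(K+1)+1\le7\cdot3^K\le M .
$$

We use the well-known fact that $(J_4-4E_4)^{\otimes k}$ has rank $3^k$ and that its sign pattern is the Hadamard matrix $(J_4-2E_4)^{\otimes k}$. Let $\epsilon_{j1},\dots,\epsilon_{jn_j}$ be the columns of the Hadamard matrix of order $n_j$, placed on group $j$. Factoring the low-rank matrices gives $a_0',\dots,a_N'\in\mathbb R^d$ such that every vector $\sum_j\pm\epsilon_{ji_j}$ equals $(\operatorname{sgn}a_n'^\top\xi)_{n=0}^N$ for some $\xi\in\mathbb R^d$. Fix one $\xi$ for each of these finitely many vectors.

Rescale $a_1',\dots,a_N'$ by positive factors so that their norms are distinct and below 1, and so that $|a_1'^\top\xi|<|a_n'^\top\xi|$ for all $n>1$ and all the chosen $\xi$. Put

$$
a_n=\big(a_n',\ \sqrt{1-\|a_n'\|^2},\ 0,\dots,0\big)\in\mathbb R^M,
$$

and pad each $\xi$ with zeros. At least $m$ input coordinates remain unused. Let $e_1^*,\dots,e_m^*$ be the coordinate vectors of the weights from these inputs to neuron 1.

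Let $\mathcal K$ be the cone generated by the set in Proposition 3. It contains $uu^\top$ for every

$$
u=\sum_j\pm(\epsilon_{ji_j}+\zeta_je_j^*),\qquad\zeta_j\in\mathbb R,
$$

because either $u$ or $-u$ is of type 3.

**Step 2: Averaging.** Let $\beta_{ji}>0$ have the same mean $\bar\beta$ in every group, and let $\alpha_j\in\mathbb R$. Choose the signs uniformly, and choose $i_j=i$ with probability $\beta_{ji}/(n_j\bar\beta)$, all independently. Set $\zeta_j=\sqrt{n_j}\,\alpha_j$ if $i_j=1$, and $\zeta_j=0$ otherwise. In terms of the orthonormal vectors $\hat\epsilon_{ji}=\epsilon_{ji}/\sqrt{n_j}$,

$$
\bar\beta\,\mathbb E\,uu^\top=\sum_j\Big[\beta_{j1}(\hat\epsilon_{j1}+\alpha_je_j^*)(\hat\epsilon_{j1}+\alpha_je_j^*)^\top+\sum_{i>1}\beta_{ji}\hat\epsilon_{ji}\hat\epsilon_{ji}^\top\Big]\in\mathcal K .
$$

Given $P_j>\beta_{j1}>Q_j>0$, take

$$
\alpha_j=\sqrt{(P_j-\beta_{j1})(\beta_{j1}-Q_j)}\big/\beta_{j1},
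$$

and add $(P_jQ_j/\beta_{j1})\,e_j^*e_j^{*\top}$. The block on $\operatorname{span}(\hat\epsilon_{j1},e_j^*)$ then has trace $P_j+Q_j$ and determinant $P_jQ_j$. So group $j$ contributes the eigenvalues $P_j,Q_j,\beta_{j2},\dots,\beta_{jn_j}$.

**Step 3: Allocating the eigenvalues.** Choose $\bar\beta\in(\lambda_{N+2},\lambda_{N+1})$ that is not the mean of any sublist of $\lambda$. Give group $j$ exactly $n_j$ large values from $\lambda_1,\dots,\lambda_{N+1}$ and $n_j$ small values from $\lambda_{N+2},\dots,\lambda_{2N+2}$, using no value twice.

Starting from the small values, exchange them one at a time for the large ones. At some exchange, say of $Q_j$ for $P_j$, the mean passes $\bar\beta$. Let $\beta_{j2},\dots,\beta_{jn_j}$ be the other values present at that moment. Then

$$
\beta_{j1}:=n_j\bar\beta-\sum_{i>1}\beta_{ji}\in(Q_j,P_j).
$$

Apply Step 2, and put all unused entries of $\lambda$ on the remaining hidden coordinates. This gives a member of $\mathcal K$ with spectrum $\lambda$. With $\bar\beta$ and the allocation of indices fixed, it depends continuously on the list near $\lambda$. Proposition 1(b) proves (a).

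**Part (b).** Forster's theorem [17] states that a real $a\times b$ matrix with sign pattern $A\in\{\pm1\}^{a\times b}$ has rank at least $\sqrt{ab}/\|A\|$, where $\|A\|$ is the operator norm.

Suppose that no $\varepsilon$ exists. Since $\lambda_1\ge B_{00}>0$, there is a sequence of Hessians with $B/B_{00}\to E_{N+1}$. By Eq. (10), $B/B_{00}=\mathbb E\,h(r)h(r)^\top$, where sample $i$ has probability proportional to $s'(z_i)$.

Let $\epsilon=(1,\operatorname{sgn}y_1,\dots,\operatorname{sgn}y_N)$, with $\operatorname{sgn}0=1$. Then $\mathbb E(\epsilon_n-r_n)^2\le\mathbb E(1-r_n^2)\to0$, so $\mathbb E\,\epsilon\epsilon^\top\to E_{N+1}$. Approximate the probabilities by rationals and repeat columns accordingly. This gives $(N+1)\times b$ sign matrices $A$ with $\|A\|^2/b\to1$.

Each row of $A$ is the sign of an affine function of $x$, and a slight increase of the biases removes zeros. So $A$ is the sign pattern of a matrix of rank at most $M+1$. Forster's theorem gives $M+1\ge\sqrt{N+1}$, a contradiction. ∎

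### H. Proof of Theorem 6

Let $m_i=(2q_i-1)z_i$ be the margins, so that $|\delta_i|=s(-m_i)$ and $s'(z_i)\le e^{-|m_i|}$. Put

$$
S=\sum_is'(z_i)=B_{00}\le\lambda_1,\qquad A=\sum_i|\delta_i|,\qquad\Lambda=3\log(2I).
$$

Criticality in $c$ forces $I\ge2$. Hence $\Lambda\ge4$ and $I\Lambda e^{-\Lambda}\le1/4$.

Criticality in the output block gives $\sum_i\delta_iz_i=0$, which is equivalent to $\sum_im_i|\delta_i|=0$. Thus some $m_i\le0$, and $A\ge1/2$.

We have $|\delta_i|\le4s'(z_i)$ when $m_i\ge-1$, and $|\delta_i|\le2s'(z_i)$ when $m_i\ge0$. Splitting the positive margins at $\Lambda$ gives

$$
\sum_{m_i<-1}|\delta_i|\le\sum_{m_i<0}|m_i||\delta_i|=\sum_{m_i>0}m_i|\delta_i|\le2\Lambda S+\tfrac14 .
$$

Therefore $A\le(4+2\Lambda)S+A/2$, and so

$$
\tfrac12\le A\le6\Lambda S. \tag{11}
$$

Splitting at $|z_i|=\Lambda$ and using Eq. (11), we obtain

$$
\lambda_D\|v\|^2\le v^\top Bv=\sum_is'(z_i)z_i^2\le\Lambda^2S+\Lambda/4\le4\Lambda^2S .
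$$

Hence $\|v\|\le2\sqrt\kappa\,\Lambda$.

Next, sum the diagonal entries of $H_L$ that belong to the $N$ hidden biases. By Eqs. (1) and (2) and the derivative bounds of Appendix A,

$$
N\lambda_D\le1.3\|v\|^2S+0.8\sqrt N\,\|v\|A\le\big(5.2\,\kappa+9.6\sqrt{N\kappa}\big)\Lambda^2\lambda_1 .
$$

If $\kappa\le N$, this gives $N/\kappa\le15\sqrt{N\kappa}\,\Lambda^2$, and therefore

$$
N\le225\,\kappa^3\Lambda^4\le\kappa^3\big(12\log(2I)\big)^4 .
$$

If $\kappa>N$, the last inequality is immediate. Solving for $I$ proves the theorem. ∎

## References

[1] Y. Omae, K. Sakai, Y. Kakimoto, M. Sasaki, Y. Sakai, H. Takahashi, Wolkowicz-Styan upper bound on the Hessian eigenspectrum for cross-entropy loss in nonlinear smooth neural networks, arXiv:2604.10202 (2026).

[2] H. Wolkowicz, G. P. H. Styan, Bounds for eigenvalues using traces, Linear Algebra Appl. 29 (1980) 471–506.

[3] Y. Omae, K. Sakai, Y. Kakimoto, M. Sasaki, Y. Sakai, H. Takahashi, Closed-form steepest descent direction toward flat minima: Reducing upper bounds on the loss Hessian eigenspectrum in neural networks, arXiv:2606.28662 (2026).

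[4] L. Sagun, L. Bottou, Y. LeCun, Eigenvalues of the Hessian in deep learning: Singularity and beyond, arXiv:1611.07476 (2016).

[5] V. Papyan, Traces of class/cross-class structure pervade deep learning spectra, J. Mach. Learn. Res. 21 (2020).

[6] S. P. Singh, G. Bachmann, T. Hofmann, Analytic insights into structure and rank of neural network Hessian maps, arXiv:2106.16225 (2021).

[7] Y. Arjevani, M. Field, Analytic characterization of the Hessian in shallow ReLU models: A tale of symmetry, arXiv:2008.01805 (2020).

[8] Y. Arjevani, Eigenvalues of the Hessian in deep learning: The origin of symmetry and its breaking, arXiv:2610.09919 (2026).

[9] M. Kühn, B. Rosenow, Explaining near-zero Hessian eigenvalues through approximate symmetries in neural networks, arXiv:2607.07845 (2026).

[10] J. Singh, E. Monzio Compagnoni, A. Orvieto, How the Hessian-spectrum of neural networks depends on data, arXiv:2607.13631 (2026).

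[11] J. Zhao, S. P. Singh, A. Lucchi, Theoretical characterisation of the Gauss-Newton conditioning in neural networks, arXiv:2411.02139 (2024).

[12] Y. LeCun, I. Kanter, S. A. Solla, Eigenvalues of covariance matrices: Application to neural-network learning, Phys. Rev. Lett. 66 (1991) 2396–2399.

[13] T. Ding, D. Li, R. Sun, Sub-optimal local minima exist for neural networks with almost all non-linear activations, arXiv:1911.01413 (2019).

[14] Y. Colin de Verdière, Construction de laplaciens dont une partie finie du spectre est donnée, Ann. Sci. École Norm. Sup. 20 (1987) 599–615.

[15] N. Anari, S. Oveis Gharan, A. Saberi, N. Srivastava, Approximating the largest root and applications to interlacing families, arXiv:1704.03892 (2017).

[16] P. D. Seymour, T. Zaslavsky, Averaging sets: A generalization of mean values and spherical designs, Adv. Math. 52 (1984) 213–240.

[17] J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, J. Comput. System Sci. 65 (2002) 612–625.

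[18] M. Rosenlicht, Integration in finite terms, Amer. Math. Monthly 79 (1972) 963–972.
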